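# THE LIMITS OF WRAPPER INFERENCE FROM DISTINGUISHABLE RICH SAMPLES

Claude

*Autonomous unpublished manuscript*

*Wrappers for prefix mark-up languages can be inferred in polynomial time from a rich sample of pages. Crescenzi and Merialdo enlarged this class to the distinguishable mark-up languages. Their method solves a set partitioning problem, and it requires that no two optional fields be mutually disjunctive in the sample. We prove that, for every t ≥ 2, inference for this class is NP-hard even if no t or fewer optionals are mutually disjunctive. This holds even when any consistent wrapper that encodes each record as one subtree is accepted. The construction, which uses unbounded nesting and unboundedly many tags, also refutes the claim that distinguishable rich samples are characteristic. Conversely, if disjunctive sets of every size are excluded and the disambiguating symbols are private to the elements they mark, the wrapper can be inferred in polynomial time, without set partitioning. Under the same condition on the sample, inference is again NP-hard for the class obtained from prefix encodings by letting tuple attributes omit their wrapping delimiters.*

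## 1. INTRODUCTION

A data-intensive website produces its pages by filling a template with nested records, and a wrapper is a grammar that recovers the records. Crescenzi and Mecca (2004) showed that the wrapper can be inferred in polynomial time when the template satisfies two *prefix constraints*. The sample need only be *rich*, which roughly means that every field, optional and list is seen to vary.

Real templates often violate the constraints. Crescenzi and Merialdo (2008), henceforth CM, proposed to repair them by segmentation and disambiguation, and called the repairable encodings *distinguishable*. The extension has two costs. Disambiguation solves a set partitioning problem, in exponential time in the worst case. Also, the sample must be *distinguishable rich*, which forbids two optionals to be mutually disjunctive. CM observe informally that larger disjunctive sets can mislead their procedure, but their formal hypothesis concerns single optionals and pairs.

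One may hope that a better algorithm removes the first cost, perhaps after disjunctive triples are forbidden too. One may also hope that a better preprocessing supplies every missing wrapping delimiter. We prove three results on these questions.

- **Forbidding disjunctive sets of bounded size does not help** (Theorem 1). For every $t\ge2$, it is NP-hard to separate rich samples of distinguishable encodings with no disjunctive set of size at most $t$ from sets of pages that no *record encoding* generates. Record encodings use one subtree per record, and they include all distinguishable encodings. Set partitioning is not the obstacle, since every partition used to repair our templates separates just two elements. The instances have unbounded nesting and alphabet. They also refute Corollary 1 of CM.
- **Forbidding all disjunctive sets gives polynomial time** (Theorem 2), provided the symbol that marks an element does not occur in the elements from which it is being distinguished. The encodings of Theorem 1 satisfy this proviso, so the two theorems differ only in the condition on the sample.
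- **Missing wrapping delimiters cannot all be recovered efficiently** (Theorem 3). For record encodings that satisfy the other prefix constraint, inference is NP-hard with seven tags, no nested lists and no disjunctive set at all.

Section 2 fixes the model. Sections 3, 4 and 5 present the three results. Section 6 discusses related work, and Section 7 concludes. The longer proofs are in Appendix A.

## 2. BACKGROUND: TEMPLATES, REPAIRS, AND SAMPLES

### Encodings and Templates

We use the model of CM. A type is basic, a tuple, a list or an optional. The attributes of a tuple are basic, list or optional types, not all optional. A list ranges over a tuple type, and an optional over a basic or list type. Values and lists are nonempty.

An *encoding* gives each node of the type two nonempty strings of tags, its start and end delimiters, whose concatenation is balanced. The root is a tuple, encoded as a single element. The encoding is *prefix* if the following hold.

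- *Wrapping:* for each nonbasic node, a tag opened in its start delimiter is closed in its end delimiter.
- *Point of choice:* the delimiters of a list or optional share no symbol with those of its child.

The pages are described by a regular expression, the *template*, which we read as a tree. The content of an element is a sequence of *items*: elements, data fields $\Delta$, and *groups* $(\cdots)?$ or $(\cdots)^+$. A *constant* is an element with no $\Delta$ inside. An element $y$ inside $x$ is *fixed in* $x$ if no group inside $x$ contains $y$.

If the node of a group satisfies the wrapping constraint, the group is the only nonconstant item of its parent element. Otherwise the group is *unwrapped*. It is then immediately preceded and followed by constants from its own delimiters.

**Definition 1 (Record Encoding).** *An encoding is a record encoding if the body of every group consists of constants and exactly one other item, which is an element or $\Delta$.*

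Each iteration of such a group generates exactly one child that contains data. We call such children *data-bearing*, and the others *data-free*.

### Segmentation and Disambiguation

The repair of CM keeps an annotation for each template element, initially its tag. A *class* is the set of all elements with a given annotation. Let $dom(x)$ be the set of annotations that occur exactly once inside $x$, and do so on an element fixed in $x$. Some elements are *contexts*; initially only the root is.

*Segmentation* of a context $x$ proceeds as follows. The elements inside $x$ with annotation in $dom(x)$ are *landmarks*. Landmarks and their ancestors below $x$ are *anchors*. In the content of $x$ and of each anchor, every anchor is a *segment*, and so is every maximal interval of other items. Each element inside $x$ is annotated with an identifier of its innermost segment, and segments are enclosed in virtual tags. An unwrapped group acquires wrapping delimiters when it is the only nonconstant item of a segment.

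*Disambiguation* of a class $E$ looks for a set of annotations that meets $dom(x)$ exactly once for every $x\in E$. The annotation so selected is the *marker* of $x$, and the markers partition $E$. Each $x$ is annotated with its marker and becomes a context.

Contexts are processed one at a time. Segmentation of the current context alternates with disambiguation of all classes until nothing changes. We use three conventions: distinct segments have distinct identifiers, virtual tags serve only as delimiters, and partitions with a single part are discarded, as in the implementation of CM.

**Definition 2 (Distinguishable and Private Encodings).** *An encoding is distinguishable if each disambiguation finds at most one partition, each partition found consists of singletons, and the repaired encoding is prefix. It is moreover private if the markers can be chosen so that the marker of $x\in E$ occurs inside no other member of $E$.*

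The first notion is that of CM, and the second is ours. The markers `HR` and `I` of their running example are private.

Every distinguishable encoding is a record encoding. Indeed, a nonbasic child of a list or optional must end up with a wrapping pair of tags. That pair is either real, or virtual and hence inside a real element of the body. In both cases one element of the body holds all its data.

### Rich Samples

A sample is *rich* if every basic attribute takes two values, every list takes two cardinalities, and every optional is null somewhere and instantiated somewhere.

**Definition 3 (Disjunctive Set).** *A set $F$ of optionals below a tuple or list node $\theta$ is disjunctive if every sampled instance of $\theta$ instantiates exactly one member of $F$. When $|F|=1$, we also require that each instance instantiate it only once.*

Definition 6 of CM calls a rich sample *distinguishable rich* if two conditions hold for every tuple. Any two optionals below it are, in some instance, both instantiated or both not instantiated. Any one optional below it is, in some instance, instantiated zero times or several times. Thus a rich sample with no disjunctive set of size at most two is distinguishable rich.

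## 3. A LOWER BOUND FOR DISTINGUISHABLE MARK-UP LANGUAGES

We first build a family of sibling sequences that can be aligned in two ways. Each alignment has its own landmarks, and the landmarks of the other alignment are scattered over many optionals. We then nest copies of the family, so that the choice of alignments selects one literal from each clause of a formula.

### Rows with Two Readings

Fix $t\ge2$, and put $s=4t$, $c=(2t^2+2)s$ and $N=2c$. Cut the sequence $s,2s,\dots,2t^2s$ into $2t$ consecutive sets of sizes

$$2t-1,\ 2t-3,\ \dots,\ 1,\quad 2t-1,\ 2t-3,\ \dots,\ 1 .$$

These sets and the empty set are the *routes*. The *weight* of a route is its size, so there are $t+1$ weights.

A *post* is a sequence

$$\langle I/\rangle\ \ S_{0,N}\cdots S_{0,0}\ \ \langle A\rangle\Delta\langle/A\rangle\ \ W\ \ Z\ \ S_{1,N}\cdots S_{1,0}\ \ \langle I/\rangle .$$

Here $S_{b,p}$, $W$ and $Z$ stand for elements with these tags, called *slots*, each empty or filled. A filled $S_{b,p}$ contains $\langle P_{b,p}\rangle\Delta\langle/P_{b,p}\rangle$. A filled $Z$ contains $\langle D/\rangle\Delta\langle D/\rangle$. The $W$ slots stay empty for now. In the *blank post* $\mathbf I$ all slots are empty, so it holds a single value. Put

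$$\mathbf U=\langle U/\rangle\langle U'\rangle\Delta\langle/U'\rangle\langle U/\rangle,\qquad \mathbf V=\langle V/\rangle\langle V'\rangle\Delta\langle/V'\rangle\langle V/\rangle .$$

Let $\lambda,\rho$ be routes of the same weight $a$, and let $v\in\{0,1\}$. The *row* $R(\lambda,\rho,v)$ has $N-a+1$ *real* posts, separated by $N-a$ gaps. Number the gaps from 0, once from the left and once from the right. A gap is a *left defect* if its left number is in $\lambda$, and a *right defect* if its right number is in $\rho$. Defects are written $\mathbf{UIV}$, and the other gaps $\mathbf{UV}$.

*Reading 1* counts the real posts and the blank posts of the left defects. *Reading 0* counts the real posts and the blank posts of the right defects. Each reading thus assigns *positions* $0,\dots,N$ from left to right. We write $pos_b$ for the position of a real post under reading $b$. Its *offset* $pos_1-pos_0$ lies between $0$ and $a$.

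A *skip position* of a reading is one that holds a blank post in some row. If $i$ is the $k$th element of a route, it gives the skip position $i+k$ of reading 1 and the skip position $N-i-k$ of reading 0. Skip positions are monotone in $i$, pairwise nonadjacent, and different from $0$ and $N$. Those of reading 1 are below $c-6t$, and those of reading 0 are above $c+6t$.

In a real post, $Z$ is filled. If the post has $pos_b=q$, then its slot $S_{b,p}$ is filled in exactly two cases:

1. $p=q$;
2. $v=1$, and $p<\min(c,q)$ or $p>\max(c,q)$. This case does not apply when $|p-q|=1$ and $q$ is a skip position of reading $b$.

The *row template of reading $b$* has $N+1$ posts separated by $\mathbf{UV}$, with two exceptions that lie on opposite sides of $c$. Around a skip position, and wherever an uncounted blank post can occur, it reads respectively

$$\mathbf U\,(\mathbf V)?\ \text{post}\ (\mathbf U)?\,\mathbf V\qquad\text{and}\qquad \mathbf U\,(\mathbf I)?\,\mathbf V .$$

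A slot at a given position is a constant, a basic attribute or an optional, according as it is filled in no row, in every row or in only some rows. Both row templates generate every row.

### From Formulas to Pages

Let $\varphi$ have $n$ variables and $m$ clauses of three literals. There are levels $1,\dots,2m+1$. Each level has its own copy of every tag, but we show the level only on $Q$. A *block* of level $j\le2m$ is

$$\langle Q_j\rangle\ \langle Q_{j+1}/\rangle\ \langle G/\rangle\ \text{row}\ \langle/Q_j\rangle .$$

A filled $W$ slot of its row contains

$$\langle L\rangle\ \ \langle Q_{j+1}\rangle\langle H/\rangle\langle/Q_{j+1}\rangle\ \ \text{blocks of level }j+1\ \ \langle H/\rangle\ \ \langle/L\rangle .$$

We call the empty $Q_{j+1}$ the *blocker*, and the one around $H$ the *header*.

A block of level $2m+1$ is a *leaf*. Its element $Q_{2m+1}$ contains $\langle G/\rangle$ followed by one sequence $\langle A\rangle\Delta\langle/A\rangle\,W\,Z$ for each variable, with $Z$ filled. In the *neutral leaf* every $W$ is empty. In the *leaf of a literal*, only the $W$ of its variable is filled. It contains $\langle T/\rangle\Delta\langle T/\rangle$ if the literal is positive, and $\langle F/\rangle\Delta\langle F/\rangle$ otherwise.

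A *plain block* has the row $R(\emptyset,\emptyset,0)$, with one block in the $W$ at position $c$. Fix a route $\lambda_1$ of weight 1. A *fork* over blocks $r_0,r_1$ has the row $R(\lambda_1,\lambda_1,0)$, with $r_b$ in the $W$ of the post with $pos_b=c$.

The sample $\mathcal P(\varphi,t)$ consists of the following pages, with all data values distinct.

- The *reference page* has plain blocks down to the neutral leaf.
- The *page of clause $k$* has a fork at level $2k-1$. Its branch $r_0$ leads to the leaf of the first literal. Its branch $r_1$ is a fork whose branches lead to the leaves of the other two. All remaining blocks are plain.
- For each $j\le2m$ and each row, a *test page* has plain blocks above level $j$, and at level $j$ that row with every $W$ empty.
- For each page above and each $j\ge2$, there is a copy in which every block of level $j$, if there is any, is written twice.

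The sample is computable in time polynomial in $|\varphi|$ and $t$.

### The Encoding of a Satisfying Assignment

Suppose $\varphi$ is satisfied by an assignment, and select a true literal in each clause. Given readings $b_1,\dots,b_{2m}$, define *main* blocks inductively. Blocks of level 1 are main. So are the blocks in the $W$ at position $c$, under reading $b_j$, of a main block of level $j$. Choose the readings so that the main leaf of each clause page is the leaf of its selected literal.

The main blocks of level $j$ form one tuple type, encoded with the row template of reading $b_j$. Its $W$ at position $c$ is an optional list of main blocks of the next level. In the main leaf, each $W$ is a constant or an optional. This is possible because the selected literals are consistent.

If a main block of level $j$ is a fork, its other branch lies at position $c-1$ (for $b_j=0$) or $c+1$ (for $b_j=1$). The blocks found there are all copies of one block, up to values and doubling. We encode this $W$ as an optional list of *rigid* tuples. A rigid tuple copies its block with no optionals: each filled $W$ above the leaves is a list of rigid tuples, and every other value is a basic attribute.

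Each unwrapped optional takes the two adjacent constants as delimiters. The header and the trailing $H$ go to their list, and the blocker and $G$ to their tuple. The remaining constants go to neighbouring attributes other than the unwrapped optionals.

The resulting encoding $enc$ generates the sample. It violates the wrapping constraint only at the groups $(\mathbf U)?$, $(\mathbf V)?$ and $(\mathbf I)?$. It violates the point-of-choice constraint only because a header has the same tag as the blocks after it.

**Lemma 1 (Repair).** *The encoding $enc$ is distinguishable and private. Every class partitioned during its repair has two elements.*

**Lemma 2 (Richness).** *The sample is rich for $enc$ and has no disjunctive set of size at most $t$.*

**Lemma 3 (Soundness).** *If a record encoding generates the reference page and the clause pages, then $\varphi$ is satisfiable.*

The lemmas are proved in Appendix A. Together they give the main result.

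**Theorem 1 (Lower Bound).** *For every $t\ge2$, it is NP-hard to distinguish the following two cases for a set of pages.*

1. *It is a rich sample, with no disjunctive set of size at most $t$, of a private distinguishable encoding.*
2. *No record encoding generates it.*

Whether a proposed record encoding generates the pages can be checked in polynomial time. So, unless P = NP, no polynomial-time algorithm finds even one consistent record encoding for every sample of the first kind.

**Corollary 1 (Ambiguity).** *For every $t\ge2$, two private distinguishable encodings with different languages share a sample that, for both, is rich and has no disjunctive set of size at most $t$.*

*Proof.* Take the single clause $x_1\vee x_2\vee x_3$, and select either $x_1$ or $x_2$. Consider the page with plain blocks down to the leaf of $x_1$. The first encoding generates it. By the proof of Lemma 3, the second would have to generate this leaf with its main leaf, whose first $W$ is an empty constant. ∎

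No learner can return both languages on the same input. Hence Corollary 1 of CM, which asserts that every distinguishable rich sample is characteristic, is false as stated.

## 4. INFERENCE WITHOUT SET PARTITIONING

We now exclude disjunctive sets of every size. For private encodings, disambiguation can then be dropped, provided segmentation uses paths of tags in place of single tags.

A *run* is an interval of items in the content of a template element $x$. Its *traces* are the sequences of children that it generates in the sample, one for each page element generated by $x$. The *path* of an element in a run or trace is the sequence of tags from the top level down to that element. A path *splits* the run if exactly one element of the run has that path, and that element is fixed in $x$.

**Lemma 4 (Visible Splits).** *If the sample is rich and has no disjunctive set, a path splits a run if and only if it occurs exactly once in every trace.*

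**Lemma 5 (Unsplit Runs).** *In a private distinguishable encoding, a run that no path splits either has no group among its items, or consists of one group and constants.*

These lemmas are also proved in Appendix A.

**Theorem 2 (Polynomial Inference).** *Given a rich sample with no disjunctive set of a private distinguishable encoding, one can compute in polynomial time an expression for its language and the grouping of the sampled values by attribute.*

*Proof.* The procedure receives the traces of a run, starting with the content of the root.

1. Suppose some path occurs exactly once in every trace. Cut each trace at the child where this occurrence begins. Recur on the left parts, on the contents of these children, and on the right parts. By Lemma 4, each of the three families is again the family of traces of a run.
2. Otherwise, suppose all traces have the same number of children. By Lemma 5 and richness, the run has no group among its items. Align the children by index, output $\Delta$ for values, and recur on the contents of elements.
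3. Otherwise, the run consists of one group and constants. Every trace has the form $a(uYw)^kb$, where $a,u,w,b$ are data-free and each $Y$ is a data-bearing child. All the $Y$ come from one item, which we infer as in step 2. Find $a,u,w,b$ that fit all traces, by trying the cut points in a trace with $k\ge1$. Output an optional if $k=0$ occurs, and a list otherwise.

Every fitting choice in step 3 gives the same language. For an optional, both $ab$ and $auYwb$ are visible in the sample. For a list, the language depends only on $au$, $wu$ and $wb$, which are visible in a trace with $k\ge2$.

Each call takes polynomial time, and the number of calls is linear in the size of the template. By richness, every item of the template appears in the sample. ∎

If any two optionals below a tuple are instantiated together in some instance of it, there is no disjunctive set of size two or more. So Definition 6 of CM becomes sufficient for private encodings after two changes: remove the alternative that the two optionals are both null, and impose the condition on single optionals for lists as well as tuples.

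## 5. BEYOND SEGMENTATION

Segmentation supplies only some of the missing wrapping delimiters. Supplying all of them is hard, even when the sample displays any prescribed combinations of optionals.

**Theorem 3 (Missing Wrapping Delimiters).** *Let $\mathcal C$ be the class of record encodings that satisfy the point-of-choice constraint. It is NP-hard to distinguish the following two cases for a set of pages over seven tags.*

1. *It is a rich sample with no disjunctive set of an encoding in $\mathcal C$ that has no nested lists, and in which only attributes of the root lack wrapping delimiters.*
2. *No encoding in $\mathcal C$ generates it.*

*For any prescribed combination of null and instantiated optionals, the reduction can add one page that displays it in the first case.*

*Proof.* We reduce from positive 1-in-3 SAT, which is NP-complete (Schaefer 1978; Garey and Johnson 1979). Given triples of distinct variables among $x_0,\dots,x_{n-1}$, it asks for an assignment with exactly one true variable in each triple. Put

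$$\mathbf B=\langle X/\rangle\langle B\rangle\langle D\rangle\Delta\langle/D\rangle\langle/B\rangle\langle X/\rangle,\qquad \mathbf M=\langle Y/\rangle\langle M\rangle\Delta\langle/M\rangle\langle Y/\rangle .$$

A word $w$ over $\{\mathsf a,\mathsf d\}$ denotes the page $\langle R\rangle\langle E/\rangle\,\mathbf B\,w\,\langle E/\rangle\langle/R\rangle$, where $\mathsf a$ stands for $\mathbf{MB}$ and $\mathsf d$ for $\mathbf B$. The sample contains:

- the word $\mathsf a^{5n}$;
- the words $\mathsf a^{5j}\,u\,\mathsf a^{5(n-j-1)}$, for $0\le j<n$ and $u\in\{\mathsf{daadaa},\mathsf{adadaa},\mathsf{adaada}\}$;
- for each triple $i<j<k$, the word $\mathsf a^{5n-1}$ with a $\mathsf d$ inserted after $5i$, after $5j$ and after $5k$ of its letters.

*From an encoding to an assignment.* Consider the content of the root in an encoding of $\mathcal C$ that generates these pages. Its data-bearing children have two different tags, so all its groups are unwrapped. Delete the groups that are always null, and replace those that always iterate once by their bodies. In the pages, every maximal sequence of data-free children has length two and contains an $X$.

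A remaining list generates two consecutive data-bearing children with the same tag, which must be $B$. Its delimiters leave room for at most one constant at each end of its body, so the body is $\mathbf B$.

When a remaining optional is null, its two delimiters form a maximal data-free sequence. So one of them is $X$, and the items beyond them, if any, are $B$ or $M$ elements outside groups. Its body is therefore $\mathbf B$ or $\mathbf M$, and the point-of-choice constraint excludes $\mathbf B$. Hence the optional is $(\mathbf M)?$, and it lies between two $B$ elements outside groups.

In the page $\mathsf a^{5n}$, every group must therefore iterate exactly once. So the template has $B$ elements $B_0,\dots,B_{5n}$, separated by single $M$ elements. Set $f(i)=0$ if $B_i$ is in a list, and $f(i)=1$ if the following $M$ is optional. Otherwise leave $f(i)$ undefined. This is well defined, and

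$$f(i)=1\ \text{ and }\ f(i+1)=0\ \text{ cannot both hold.}\tag{$*$}$$

Each sampled word leads from $0$ to $5n$ under the moves $\mathsf a:i\mapsto i+1$ and $\mathsf d:i\mapsto i+f(i)$.

The first two words $u$ show, for $e\in\{0,1\}$, that $f(5j+e)$ is defined. They also show that the value 0 forces $f(5j+2)=1$, and that the value 1 forces $f(5j+3)=0$. By $(*)$, $f(5j)=f(5j+1)$. Let this be the value of $x_j$.

In the word of a triple, the three letters $\mathsf d$ advance by 1 in total. So they are read at $5i$, at $5j$ or $5j+1$, and at $5k$ or $5k+1$. Hence $x_i+x_j+x_k=1$.

*From an assignment to an encoding.* On $5j,\dots,5j+4$, let $f$ be $(1,1,-,0,0)$ if $x_j=1$ and $(0,0,1,1,-)$ otherwise, where $-$ means undefined. This respects $(*)$, so each group can take its two adjacent constants as delimiters. The encoding has the form required in case 1. Following the moves shows that it generates all the words, and that the words $u$ make every group vary. With distinct data values, the sample is rich. Every optional is null somewhere and $\mathsf a^{5n}$ instantiates all of them, so no set is disjunctive.

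Finally, let $z\in\{\mathsf a,\mathsf d\}^2$ contain $r$ letters $\mathsf d$. The word $z\,\mathsf a^r z\,\mathsf a$ leads from $5j$ to $5j+5$ for either value of $x_j$. In both cases, the first and second optionals of this stretch are null exactly when the corresponding letters of $z$ are $\mathsf d$. Concatenating such words displays any combination of the $2n$ optionals, without knowledge of the assignment. ∎

## 6. RELATED WORK

Prefix mark-up languages and their polynomial inference are due to Crescenzi and Mecca (2004). Segmentation, disambiguation and the observation that disjunctive optionals imitate template symbols are due to CM. They note that set partitioning is NP-complete. That remark concerns one step of their method, and gives no lower bound for inference.

The closest hardness result that we know is by Yang, Ramakrishnan, and Kifer (2003). They prove that inferring an unambiguous schema from pages with nullable attributes is NP-complete. Theorem 1 differs in its promises: the pages come from a repairable template and satisfy the conditions proposed to guarantee identification. It also applies to every class of hypotheses between the private distinguishable encodings and the record encodings. The classical hardness of automaton identification (Gold 1978) uses negative examples and a bound on the size of the hypothesis, and we need neither.

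The ingredients of our algorithm have been used in practice. Lerman, Minton, and Knoblock (2003) build templates from token sequences that occur once in every page. Arasu and Garcia-Molina (2003) distinguish the roles of a token by its path in the parse tree. Cetorelli et al. (2021) develop grammars based on landmarks, and learn them through an optimization problem. Theorem 2 adds a guarantee: under its hypotheses, unique paths recover the wrapper exactly.

## 7. CONCLUSIONS AND FUTURE WORK

For private distinguishable encodings, inference from rich samples is polynomial when all disjunctive sets are excluded. It is both ambiguous and NP-hard when only those of bounded size are excluded. These are worst-case results, and they do not dispute the experiments of CM.

Two questions remain open. We do not know whether Theorem 1 holds with bounded nesting. We also do not know whether privacy can be dropped from Theorem 2.

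## REFERENCES

Arasu, A. and H. Garcia-Molina. 2003. Extracting structured data from web pages. In: *Proc. ACM SIGMOD*, pp. 337–348.

Cetorelli, V., P. Atzeni, V. Crescenzi, and F. Milicchio. 2021. The smallest extraction problem. *Proc. VLDB Endowment* 14(11):2445–2458.

Crescenzi, V. and G. Mecca. 2004. Automatic information extraction from large websites. *Journal of the ACM* 51(5).

Crescenzi, V. and P. Merialdo. 2008. Wrapper inference for ambiguous web pages. *Applied Artificial Intelligence* 22(1–2):21–52.

Garey, M. R. and D. S. Johnson. 1979. *Computers and Intractability*. San Francisco: Freeman.

Gold, E. M. 1978. Complexity of automaton identification from given data. *Information and Control* 37(3):302–320.

Lerman, K., S. N. Minton, and C. A. Knoblock. 2003. Wrapper maintenance: A machine learning approach. *Journal of Artificial Intelligence Research* 18:149–181.

Schaefer, T. J. 1978. The complexity of satisfiability problems. In: *Proc. ACM STOC*, pp. 216–226.

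Yang, G., I. V. Ramakrishnan, and M. Kifer. 2003. On the complexity of schema inference from web pages in the presence of nullable data attributes. In: *Proc. ACM CIKM*.

## APPENDIX A. PROOFS OF THE LEMMAS

### Proof of Lemma 1

*Partitions.* Only elements with tags $Q$, $S$, $W$ or $L$ can have nonempty $dom$. Any other element has either no fixed descendant, or two equal ones that are never separated. The same holds for the $W$ slots of leaves. A class that has a member with empty $dom$ has no partition.

Consider a block of level $j\le2m$ in the template. Its *own* elements are those inside it with a tag of level $j$ or with tag $Q_{j+1}$. We claim that, until the block is segmented as a context, its own elements with equal tags have equal annotations.

Segmentation of an outer context preserves this, since it does not cut inside a list. Disambiguation preserves it because, for each tag, some own element has empty $dom$. For $Q_{j+1}$ this is the blocker. For $S_{b,p}$ and $W$ it is an empty or optional slot. For $L$, both $H$ and $Q_{j+1}$ occur twice inside it.

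At the first segmentation of the block, $G$ and $P_{b,c}$ are landmarks. Here $b$ is the reading of a main block, and $b=0$ for a rigid block. The first landmark separates the blocker from the row. There are at most two nonconstant $W$ slots, and if there are two, the second landmark lies between them. Moreover, for each $b'$ and $p$, at most one slot $S_{b',p}$ is always filled, since a row with $v=0$ fills at most one. From now on, each class of own elements with tag $S$, $W$ or $L$ has at most one member with nonempty $dom$, so it is not partitioned.

No $L$ contains a landmark at this step. So each header forms a class with the block that follows it. The $dom$ of the header is $\{H\}$, and this $H$ does not occur in the following block. The $dom$ of that block contains its $G$, and no member of it occurs in the header. So there is exactly one partition, into two singletons, and its markers are private. This repairs the point-of-choice violation and makes the inner block a context. By induction, every block becomes a context.

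*Wrapping.* Consider a main block with reading $b$. We show that, for every nonskip position $p$, the slot $S_{b,p}$ at position $p$ becomes an anchor. This slot is always filled, so its $P_{b,p}$ is fixed. The claim holds for $p=c$.

Suppose it holds for $p'\le c$, and let $p$ be the next nonskip position to the left. The tag $P_{b,p}$ occurs only at positions at least $p$. It does not occur at $p+1$ if that is a skip position. At position $p'$ it lies to the right of the anchor, because slots are in decreasing order. So it is unique in its segment, and becomes a landmark. The argument to the right of $c$ is symmetric.

Between the anchors at two adjacent positions, $U'$ and $V'$ occur once each and are fixed. They become anchors, which isolates any group $(\mathbf I)?$ there.

Let $g$ be a skip position. Between the anchors at $g-1$ and $g+1$, the tag $S_{b,g}$ occurs only at position $g$, again by the order of the slots. That slot becomes an anchor. In the interval to its left, $U'$ and the opening $I$ of post $g$ become anchors in turn, which isolates $(\mathbf V)?$. In the interval to its right, $V'$ and the closing $I$ isolate $(\mathbf U)?$ in the same way.

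Further anchors only refine the segments. Hence all violations are repaired. ∎

### Proof of Lemma 2

Every optional is null somewhere and instantiated somewhere by construction. The copies give each list two cardinalities and each attribute two values. So the sample is rich.

Rigid tuples contain no optionals, and the neutral leaf instantiates none. It remains to treat a disjunctive set $F$ below the main tuple of a level $j\le2m$, or below the list of such tuples. By symmetry, assume reading 1.

Every row, with all $W$ empty, occurs in a test page as an instance of this node. The *pattern* of an optional is the set of these rows that instantiate it. The nonempty patterns of members of $F$ partition the rows. Changing $v$ from 0 to 1 never empties a slot, so these patterns do not depend on $v$.

We claim that a nonempty pattern that does not depend on $v$ has one of two forms.

- **(α)** It is $\{\lambda\notin\Lambda\}$, where $\Lambda$ is one nonempty route or a nonempty initial part of the sequence of nonempty routes.
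- **(β)** It depends only on $\rho$, and all its rows have the same weight.

The groups $(\mathbf U)?$ and $(\mathbf V)?$ have form (α), and so do $Z$ and $S_{1,g}$ at a skip position $g$. The groups $(\mathbf I)?$ have form (β). The other optional slots $S_{1,p}$ are filled only when $v=1$.

Now consider an optional slot $S_{0,p}$ at position $k$ whose pattern is nonempty and independent of $v$. Taking $v=0$, the pattern consists of the rows in which position $k$ holds a real post of offset $k-p$. In particular $k\ge p$.

*Case $p=c$.* The post with $pos_0=c$ has offset equal to the weight. The pattern has form (β).

*Case $p<c$.* If $k>p$, the slot is filled in $R(\emptyset,\emptyset,1)$ and empty in $R(\emptyset,\emptyset,0)$. The exception in the filling rule does not apply, since the skip positions of reading 0 exceed $c$. So $k=p$. The pattern then says that $\lambda$ has no element below $k$, which is form (α).

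*Case $p>c$.* Position $k$ always holds a real post, of offset $o(\rho)=|\{i\in\rho:i<N-k\}|$. The first nonempty route $\rho^*$ maximizes this offset. In its rows the post has $pos_0=q$, where $q=k-o(\rho^*)\le p$. Independence of $v$ forces either $q=p$, or $q=p-1$ with $q$ a skip position of reading 0.

If $o(\rho^*)=2t-1$, it follows that $k-p\ge2t-2$. Only routes of weight $2t-1$ reach such an offset, so the pattern has form (β).

If $o(\rho^*)<2t-1$, every other route has offset 0, and the post lies to the right of a right defect of $\rho^*$. All skip positions of reading 0 in that region come from $\rho^*$, so they hold blank posts in its rows. Thus $q$ is not a skip position, and $q=p$. If $o(\rho^*)$ were 0, the slot would always be filled. So the pattern is $\{\rho=\rho^*\}$, of form (β). This proves the claim.

Every pattern of form (α) contains the rows of weight 0, so $F$ has at most one. If it has one, that pattern is the complement of a union of patterns of form (β). It thus depends only on $\lambda$ and also only on $\rho$, and hence only on the weight.

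So $\Lambda$ contains, with each route, the other route of the same weight. It is therefore not a single route. As an initial part, it contains route 1, hence route $t+1$, hence route $t$, hence route $2t$. The pattern then consists of the rows of weight 0.

Each member of $F$ therefore covers rows of at most one weight. There are $t+1$ weights, so $|F|>t$. ∎

### Proof of Lemma 3

Fix a record encoding and a derivation of each page. We use two observations.

**(a)** *A child whose two adjacent siblings are data-bearing and have different tags is not generated by a group of the parent's content.* A wrapped group generates all the data-bearing children. What an unwrapped group generates is bordered by data-free children. In either case the group would generate both siblings, but its data-bearing children all have the same tag.

**(b)** *Suppose a template element generates two elements with equally many children, at most three of them data-free. Then corresponding children come from the same item.* Two groups in its content would need four constants. So there is at most one group, and the number of children determines how often it iterates.

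Let $x_j$ be the template element that generates the block of level $j$ in the reference page. We show by induction that $x_j$ generates a block of level $j$ in every clause page. This holds for the root.

By (a), applied to the reference page, the content of $x_j$ has exactly $N+1$ elements $W$ outside groups. Number them from 0, and let $y$ be number $c$. In a plain block, $y$ generates the filled $W$. A fork has $N+2$ slots $W$, counting its two blank posts. So $y$ generates number $c$ or $c+1$ among them, and these are the two filled ones.

Apply (b) to this filled $W$ and the one in the reference page, and then to their children $L$. It follows that $x_{j+1}$ generates a block of the clause page.

Thus $x_{2m+1}$ generates the leaf of one literal from each clause. By (a), the $W$ of a given variable comes from the same template element in all these leaves. By (b), this element cannot generate both $\langle T/\rangle\Delta\langle T/\rangle$ and $\langle F/\rangle\Delta\langle F/\rangle$. The literals are therefore consistent, and $\varphi$ is satisfiable. ∎

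### Proof of Lemma 4

A splitting path clearly occurs once in every trace. Conversely, suppose a path occurs exactly once in every trace, and let $J$ be the set of elements of the run with this path. By richness, each member of $J$ generates an element in some trace.

Suppose some $y\in J$ lies in no optional group inside $x$. Then $y$ appears in every trace, so $J=\{y\}$. It lies in no list inside $x$ either, since that list iterates at least twice somewhere. So the path splits the run.

Otherwise, let $F$ consist of the innermost optional around each member of $J$. Every instantiation of a member of $F$ produces an occurrence of the path. Distinct instantiations produce distinct occurrences, and every occurrence arises in this way. So every trace has exactly one instantiation of a member of $F$.

The tags of $x$ belong to the delimiters of a tuple, list or optional. Let $\theta$ be that node or, for an optional, its parent tuple. The instances of $\theta$ correspond bijectively to the traces. Hence $F$ is disjunctive, a contradiction. ∎

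### Proof of Lemma 5

Call two distinct elements of the run, at any depth, *twins* if they have the same path. Since no path splits the run, each of its elements that is fixed in $x$ has a twin. Let $K$ consist of these fixed elements and their twins. The set $K$ is closed under taking ancestors within the run.

We show that, throughout the repair, twins in $K$ have equal annotations, and no member of $K$ is an anchor or a context.

Consider the segmentation of a context $u$. If $u$ is $x$ or an ancestor of $x$, a landmark in the run would be fixed in $x$. It would then have a twin with the same annotation, which is impossible. So the run contains no anchor, and all its elements receive the same identifier. If $u$ lies in the run, then $u\notin K$, so no element inside $u$ is in $K$. Other contexts do not affect the run.

Suppose next that a class $E$ that meets $K$ is partitioned. Then $E$ contains an element $y\in K$ fixed in $x$. The marker of $y$ is carried by an element $z$ fixed in $y$, and hence in $x$. A twin $z'$ of $z$ has the same annotation, and lies either inside $y$ or inside a twin of $y$. The first case contradicts the definition of $dom(y)$. The second contradicts privacy, since twins of $y$ belong to $E$. This proves the invariant.

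A segment boundary between two items is adjacent to an anchor, so none falls between two items of the run. If the run had a group and another nonconstant item, that group would be unwrapped and would never acquire wrapping delimiters. The encoding would then not be distinguishable. ∎
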